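# A Sharp Stretched-Exponential Convergence Rate for the Bi-directional Fast Marching Tree Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bi-directional Fast Marching Tree algorithm (BFMT\*) grows two lazy search trees over $n$ random samples, and draws further points whenever a tree has nothing left to expand. Its existing analysis makes no use of this resampling step. It takes a connection radius of order $(\log n/n)^{1/d}$ and gives at best polynomial decay for the probability of a suboptimal solution. This paper analyzes the algorithm with resampling, run to completion. We consider uniform sampling, arc-length cost, radii $r_n\to0$, and any robustly feasible problem with distinct endpoints in dimension $d\ge2$. We prove that BFMT\* is asymptotically optimal if and only if $nr_n^d\to\infty$. In that case, for each fixed $\varepsilon>0$, the probability of exceeding $1+\varepsilon$ times the optimal cost is $\exp(-\Theta(nr_n^{d-1}))$. The cost converges almost surely and in mean, and the expected number of extra points is $o(n)$.

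## I. Introduction

Sampling-based motion planners look for short collision-free paths by joining nearby random configurations. Such a planner is *asymptotically optimal* (AO) if the cost $J_n$ it returns from $n$ samples tends in probability to the optimum $J^*$. Karaman and Frazzoli [1] initiated the study of asymptotic optimality, and Janson et al. [2] established it for the lazy Fast Marching Tree algorithm (FMT\*). Starek et al. [3] introduced the bi-directional version, BFMT\*. Using a tracing theorem from [4], they proved

$$
\mathbb P\big(J_n>(1+\varepsilon)J^*\big)=O\big(n^{-\eta/d}\log^{-1/d}n\big)
\quad\text{for}\quad
r_n=4\Big(\frac{(1+\eta)\,\mu\log n}{d\,\zeta_d\,n}\Big)^{1/d}. \tag{1}
$$

Here $\eta\ge0$ is a parameter, $\mu$ is the volume of the free space, and $\zeta_d$ is the volume of the unit ball.

Later work reduced the radius. Solovey, Salzman and Halperin [5] brought in the theory of random geometric graphs. Solovey and Kleinbort [6] showed that radii of order $n^{-1/d}$, with a larger radius at the endpoints, give a constant-factor approximation with probability $1-O(1/n)$ under Poisson sampling. For deterministic low-dispersion samples, $nr_n^d\to\infty$ suffices for AO [7].

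All planners that use only the $n$ random samples and edges shorter than $r_n\to0$ share one obstruction. The start has no neighbor with probability

$$
(1-\zeta_dr_n^d/\mu)^n=\exp\big(-(1+o(1))\,\zeta_d\,nr_n^d/\mu\big), \tag{2}
$$

which is polynomial in $n$ at the radius in (1). BFMT\* escapes this obstruction, because its Insert procedure draws new points when a tree is stuck. The proof in [3], however, treats every call to Insert as a failure. The objective of this paper is to determine the rate when these calls are taken into account. The difficulty is that an inserted point reopens an exhausted tree without rewiring it. Tree costs are then no longer shortest-path distances, even far from obstacles.

*Statement of Contributions*: Consider a robustly feasible problem with $d\ge2$ and distinct endpoints, uniform sampling, arc-length cost, and $r_n\to0$. We prove three facts about BFMT\* run to completion (Theorem 4).

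First, if $nr_n^d\to\infty$, then for every fixed $\varepsilon>0$,

$$
\mathbb P\big(J_n>(1+\varepsilon)J^*\big)=\exp\big(-\Theta(nr_n^{d-1})\big).
$$

Both bounds hold for every such problem, with constants depending on the problem and on $\varepsilon$. The exponent exceeds that of (2) by a factor of order $1/r_n$. At the radius in (1), the probability is $\exp(-\Theta(n^{1/d}\log^{1-1/d}n))$.

Second, under the same condition, Insert draws only $o(n)$ points in expectation.

Third, the condition is necessary: without it, resampling does not restore AO.

The closest probabilistic results concern graph distance in supercritical percolation [8]–[11]. They treat exact shortest paths at a fixed density, on the event that the endpoints are connected. We borrow the routing around bad clusters from Antal and Pisztora [8]. The winding corridor behind our lower bound is a mechanism described for the lattice by Dembin and Nakajima [11]. Thin strips were used to build nearly straight paths in [12], and the path counting in Theorem 3 is a standard method of first-passage percolation [13]. The main new ingredient is a deterministic cost bound that holds for every outcome of the resampling (Lemmas 6 and 7).

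## II. Problem Definition

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a bounded configuration space. The obstacle region $\mathcal X_{\rm obs}$ contains $\partial\mathcal X$, and $\mathcal X\setminus\mathcal X_{\rm obs}$ is open. Its closure $\mathcal X_{\rm free}$ has volume $\mu$. Fix distinct configurations $x_{\rm init}$ and $x_{\rm goal}$. A *feasible path* is a rectifiable curve $\sigma$ in $\mathcal X_{\rm free}$ from the first to the second. Its cost $J(\sigma)$ is its length, and $J^*$ is the least such cost.

A path has *strong $\delta$-clearance* if it stays at distance at least $\delta$ from $\mathcal X_{\rm obs}$. We call the problem *robustly feasible* if feasible paths of positive clearance have costs arbitrarily close to $J^*$. Every $\delta$-robustly feasible problem in the sense of [3] has this property.

We write $r=r_n$ for the connection radius and put

$$
k=k_n=nr^d/\mu .
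$$

Away from obstacles, a point has $\zeta_dk$ neighbors on average. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

## III. The BFMT\* Algorithm

### A. BFMT\* – Description

We recall the algorithm of [3]. Let $S$ consist of $x_{\rm init}$, $x_{\rm goal}$, and $n$ independent uniform points of $\mathcal X_{\rm free}$. The word *sample* always means a member of $S$.

A forward tree is rooted at $x_{\rm init}$ and a backward tree at $x_{\rm goal}$. Nodes are open or closed, and the roots start open. The cost $J_T(x)$ of a node $x$ in a tree $T$ is the length of its branch from the root. We write $J_I$ and $J_G$ for forward and backward costs.

The trees take turns. On its turn, a tree $T$ calls Insert if it has no open node, and then calls Expand.

> **Expand.** Let $z$ be an open node of least cost. For each sample $x\notin T$ with $\|x-z\|<r$, find the open node $y$ with $\|y-x\|<r$ that minimizes $J_T(y)+\|y-x\|$. Add $x$ as a child of $y$ if the segment between them is collision-free, and skip $x$ otherwise. Finally, open the new nodes and close $z$.
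>
> **Insert.** Draw uniform points of $\mathcal X_{\rm free}$ until one of them can be joined to a node of $T$ by a collision-free segment shorter than $r$. Among such segments, attach it by the one giving it the least cost, and open it. The point is not added to $S$ or to the other tree.

The algorithm stops after the first expansion that gives the trees a common sample. It returns the path through the cheapest common sample $x_{\rm meet}$, so that

$$
J_n=J_I(x_{\rm meet})+J_G(x_{\rm meet}).
$$

The optional external time-out of [3] is switched off, and $J_n=\infty$ if the algorithm never stops. Let $W_n$ be the number of points drawn by Insert, including rejected ones.

### B. BFMT\* – Basic properties

Theorems are stated in the original units. **In lemmas, constructions and the proofs of Theorems 1–3, we rescale so that $r=1$.** Then $\mu=n/k$, and a free region of volume $V$ contains no sample with probability at most $e^{-kV}$.

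An *operation* on a tree is the creation of its root, a call to Insert, or a call to Expand. The calls to Insert divide the growth of the tree into *phases*. Each phase starts with a *seed*, which is the root or an inserted node, and all its other nodes descend from the seed. For the analysis, once the algorithm stops we let each tree keep expanding until it has no open node. This changes no existing cost.

A point is *clear* if the open unit ball around it lies in $\mathcal X_{\rm free}$. A set is clear if all its points are. Join two clear samples when they are less than $1$ apart, and let $D$ be the shortest-path distance in this graph, with Euclidean edge lengths.

The next two lemmas adapt arguments of [2] and [3] to trees with several phases.

**Lemma 1 (Single tree).** *Each tree $T$ has the following properties.*

*(a) If nodes $x,y$ belong to the same phase and $y$ is not added by an earlier operation than $x$, then $J_T(x)<J_T(y)+1$.*

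*(b) A clear sample at distance less than $1$ from a node $y$ is in $T$ by the end of the expansion of $y$.*

*(c) If $x$ is a clear node, $y$ is a node of the same or an earlier phase, and $\|x-y\|<1$, then $J_T(x)\le J_T(y)+\|x-y\|$.*

*(d) If $D(p,q)<\infty$ and $p$ is a node, then $q$ is a node of the same phase, and $J_T(q)\le J_T(p)+D(p,q)$.*

*Proof.* Part (a) is trivial if $x$ is a seed. Otherwise $x$ is added during the expansion of some $z$. Since $z$ is a candidate parent, $J_T(x)<J_T(z)+1$. The node $y$ descends from a node open at that time, so $J_T(y)\ge J_T(z)$.

For (b), a clear sample passes every collision check, so it is added the first time it is considered.

For (c), suppose first that $x$ is a seed. If $y$ belongs to the same phase, it descends from $x$. If it belongs to an earlier phase, it was an admissible parent in Insert. The claim holds in both cases.

Now let $x$ be added during the expansion of $z$. By (b), $y$ has not been expanded before. Hence $y$ equals or descends from a node $w$ open at that time, and

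$$
J_T(y)+\|y-x\|\ge J_T(w)+\|w-x\|.
$$

If $\|w-x\|<1$, the right side is at least $J_T(x)$ by the choice of parent. Otherwise it is at least $J_T(z)+1>J_T(x)$.

For (d), apply (b) in both directions along each edge of a shortest path, and then apply (c). ∎

**Lemma 2 (Meeting of the trees).** *Suppose BFMT\* stops, and let $D(p,q)<\infty$. Assume that $p$ enters the forward tree by an earlier operation than $x_{\rm meet}$ does, and that the same holds for $q$ in the backward tree. Then*

$$
J_n\le J_I(p)+D(p,q)+J_G(q)+3 .
$$

*Proof.* Just before the stopping expansion, the trees share no sample, the forward tree contains $p$, and the backward tree contains $q$. A shortest path from $p$ to $q$ therefore has consecutive vertices $y,y'$ such that, at that time, $y$ is in the forward tree and $y'$ is not. In particular, $y$ is not yet in the backward tree.

By Lemma 1(d), $p$ and $y'$ belong to the same forward phase. The sample $x_{\rm meet}$ is added after $p$ and no later than $y'$, so it belongs to this phase too. Lemma 1(a) gives $J_I(x_{\rm meet})<J_I(y')+1$. In the same way, $J_G(x_{\rm meet})<J_G(y)+1$. Finally, Lemma 1(d) gives

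$$
J_I(y')+J_G(y)\le J_I(p)+J_G(q)+D(p,q)+\|y-y'\|. \qquad ∎
$$

## IV. Asymptotic Optimality of BFMT\*

We first show that the samples trace a given path, apart from gaps of small total size. We then bound the cost of BFMT\* in the presence of such gaps, prove two lower bounds, and deduce the main theorem.

Fix a feasible path $\sigma$ with strong $\delta$-clearance. By decreasing $\delta$, we may and do assume $\delta\le\|x_{\rm init}-x_{\rm goal}\|$. Put

$$
L=J(\sigma)\ge\delta,\qquad \Delta=L\big(k^{-2/(d-1)}+r/\delta\big).
$$

We assume throughout that $r\le c\delta$ for a small $c$. Where indicated, we also assume

$$
C_0\Delta\le\delta, \tag{3}
$$

with $C_0=C_0(d)$ sufficiently large. With $r=1$ we have $\Delta\ge1$. Condition (3) then implies $L\le\delta^2$, and it makes $k$ and $\delta$ larger than any prescribed constant.

### A. Blocks and layers

Let $\alpha=1/(8\sqrt d)$. Tile $\mathbb R^d$ by half-open cubes of side $2$, called *blocks* and indexed by $\mathbb Z^d$. Divide each block into congruent half-open cubes, called *cells*, of diameter at most $\alpha/2$ and volume $\nu=\nu(d)$.

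The *lattice distance* between blocks is the $\ell^\infty$ distance between their indices. Blocks at lattice distance $1$ are *adjacent*, and connectedness refers to this adjacency. A tree edge joins equal or adjacent blocks, while points in distinct non-adjacent blocks are at least $2$ apart. We identify a set $A$ of blocks with its union and write $|A|$ for the number of its blocks. We write $A^+$ for $A$ together with all adjacent blocks.

A block is *full* if each of its cells contains a sample. A *cluster* is a connected component of the set of non-full blocks. By choosing a sample in each cell of a chain of touching cells, we see that

$$
D(p,q)\le C|R|\quad\text{for samples }p,q\text{ in a connected set }R\text{ of full clear blocks}. \tag{4}
$$

Let $A$ be finite and connected, and let $U$ be a component of its complement. The blocks of $U$ adjacent to $A$ form a *layer* of $A$. The layer in the unique infinite component is the *outer layer*, and the complement of that component is the *hull* of $A$. The hull lies in the bounding box of $A$, so its lattice diameter is less than $|A|$.

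We use the following case of a lemma of Timár [14, Lemma 2]. Suppose the cycle space of a locally finite graph is generated by triangles, $A$ is a connected vertex set, and $U$ is a component of its complement. Then the vertices of $U$ adjacent to $A$ form a connected set.

Our lattice satisfies the hypothesis. The vertices of a unit cube form a clique, so modulo triangles each cycle is a nearest-neighbor cycle. Such a cycle is a sum of unit squares, and each square is a sum of two triangles. Thus **every layer is connected**.

### B. Probabilistic exhaustivity with gaps

Choose points in order along $\sigma$, including both ends, with consecutive distances at most $\delta/2$. Pass to a subsequence with the fewest points that retains these properties, and let $\Pi$ be the resulting polygon. It has length at most $L$ and clearance at least $3\delta/4$. Its non-consecutive vertices are more than $\delta/2$ apart, so it has $N\le5L/\delta$ edges.

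On each edge, mark the points at distances $0,2\alpha,4\alpha,\dots$ from its first vertex, excluding its last vertex. Append $x_{\rm goal}$. This gives points $s_0,\dots,s_M$ with $M\le CL$. Let $v_j$ be the block containing $s_j$, and let $\Gamma=(v_0,\dots,v_M)$. Consecutive blocks of $\Gamma$ are equal or adjacent.

For the rest of this subsection, assume (3) and fix an integer $b$ with

$$
\Delta\le b\le\delta/(20\sqrt d). \tag{5}
$$

Then all blocks within lattice distance $4b$ of $\Gamma$ are clear, and the lattice distance from $v_0$ to $v_M$ exceeds $8b$.

**Lemma 3 (Tracing).** *With probability at least $1-e^{-ckb}$, there are points $y_0,\dots,y_M$ such that $\|y_j-s_j\|\le1/16$, the point $y_j$ is a sample whenever $v_j$ is full, and*

$$
\sum_j\|y_{j+1}-y_j\|\le L+Cb .
$$

*Proof.* Give each edge of $\Pi$ an orthonormal frame with one axis along the edge. For $j<M$, let $Q_j$ be the closed cube of side $\alpha$ centered at $s_j$ in the frame of its edge. It contains the cell of $s_j$.

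For an offset $u\in[-\alpha/2,\alpha/2]^{d-1}$, let $y_j$ be a sample in $Q_j$ whose transverse coordinates are nearest to $u$. If $Q_j$ has no sample, put $y_j=s_j$. Let $\rho_j(u)$ be the distance from $u$ to the transverse coordinates of $y_j$, and put $y_M=x_{\rm goal}$. The first two assertions hold for every $u$, and consecutive points are less than $1$ apart.

A step within one edge advances by some $h\ge\alpha$ along that edge. Its length is at most

$$
h+\frac{(\rho_j+\rho_{j+1})^2}{2h}\le h+\frac{\rho_j^2+\rho_{j+1}^2}{\alpha}.
$$

The advances along an edge sum to at most its length plus $\alpha$, and there are $N$ other steps. Hence

$$
\sum_j\|y_{j+1}-y_j\|\le L+2N+\frac2\alpha\sum_{j<M}\rho_j(u)^2. \tag{6}
$$

We now average over $u$. For each level $\ell\ge0$, cut the cross-section into $2^{\ell(d-1)}$ equal cubes. This cuts each $Q_j$ into prisms. Let $N_\ell$ count the level-$\ell$ prisms, over all $j$, that contain no sample.

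If the first empty prism of $Q_j$ over $u$ has level $\ell$, then $\rho_j(u)\le2\alpha\sqrt d\,2^{-\ell}\le2^{-\ell}$. If there is no such prism, then $\rho_j(u)=0$. So the average of $\sum_j\rho_j(u)^2$ is at most

$$
Y=\sum_{\ell\ge0}4^{-\ell}\,2^{-\ell(d-1)}N_\ell .
$$

The cubes on one edge are disjoint. A point lies in cubes of at most $\omega=2\cdot5^d$ edges, since the first vertices of those edges lie within $\delta$ of it and vertices of equal parity are $\delta/2$-separated. Put $\kappa=k\alpha^d/\omega$ and $a_\ell=\kappa2^{-\ell(d-1)}$. Any $m$ prisms of level $\ell$ are then all empty with probability at most $e^{-ma_\ell}$.

Let $\theta_\ell=2^{-\ell-1}a_\ell\le a_\ell/2$. Write $e^{\theta_\ell N_\ell}$ as the product over prisms of $1+(e^{\theta_\ell}-1)\mathbf 1_{\rm empty}$ and expand. This gives

$$
\log\mathbb E\,e^{\theta_\ell N_\ell}
\le M2^{\ell(d-1)}(e^{\theta_\ell}-1)e^{-a_\ell}
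\le M\kappa\,2^{-\ell-1}e^{-a_\ell/2}.
$$

Since $\kappa Y/4=\sum_\ell2^{-\ell-1}\theta_\ell N_\ell$, Hölder's inequality with weights $2^{-\ell-1}$ yields

$$
\log\mathbb E\,e^{\kappa Y/4}
\le\frac{\kappa M}4\sum_\ell4^{-\ell}e^{-a_\ell/2}
=\frac{\kappa M}{4\kappa^{2/(d-1)}}\sum_\ell a_\ell^{2/(d-1)}e^{-a_\ell/2}
\le C\kappa b .
$$

The last sum is at most $C$ because the $a_\ell$ form a geometric sequence, and we have also used $M\le CL$ and (5).

By Markov's inequality, $Y\le Cb$ with probability at least $1-e^{-\kappa b}$. Choose $u$ with $\sum_j\rho_j(u)^2\le Y$ and apply (6), noting that $N\le5b$. ∎

Some of the points $y_j$ may fail to be samples, so we next control the gaps. Define two rows of blocks,

$$
H_I=\{v_0+je_1:0\le j\le b\},\qquad H_G=\{v_M+je_1:0\le j\le b\}.
$$

Let $\Sigma=(\Gamma\cup H_I\cup H_G)^+$, and let $K$ be the union of the clusters that meet $\Sigma$. Let $m_*$ be the largest size of a cluster in $K$ whose hull contains $v_0$ or $v_M$, with $m_*=0$ if there is none.

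A union bound over one empty cell per block shows that, for every set $F$ of clear blocks,

$$
\mathbb P(\text{no block of }F\text{ is full})\le\beta^{|F|},\qquad
\beta=(2^d/\nu)\,e^{-k\nu/2}\le e^{-ck}. \tag{7}
$$

The spare factor $1/2$ in the exponent will be used in Theorem 2.

**Lemma 4 (Size of the gaps).** *Inequality (7) implies $\mathbb P(|K|\ge b)\le e^{-ckb}$ and $\mathbb E[m_*\mathbf 1_{|K|<b}]\le e^{-ck}$.*

*Proof.* At most $9^{dm}$ connected sets of $m$ blocks contain a given block, as one sees by walking around a spanning tree.

If $|K|\ge b$, take the $b$ blocks of $K$ nearest to $\Sigma$ in the path distance within $K$. They form a clear set $F$ of non-full blocks, each component of which meets $\Sigma$. Assign each component to one of its blocks in $\Sigma$. Writing $\beta^b=\beta^{b/2}\beta^{|F|/2}$ and summing over $F$, we get

$$
\mathbb P(|K|\ge b)
\le\beta^{b/2}\Big(1+\sum_{m\ge1}\big(9^d\sqrt\beta\big)^m\Big)^{|\Sigma|}
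\le\beta^{b/2}\exp\big(C\sqrt\beta\,|\Sigma|\big).
$$

Since $|\Sigma|\le CL\le Cbk^{2/(d-1)}$ and $k$ is large, the first claim follows.

A cluster of size $m$ whose hull contains $v_0$ lies within lattice distance $m$ of $v_0$, and likewise for $v_M$. The expectation is therefore at most $2\sum_{1\le m<b}m(2m+1)^d(9^d\beta)^m\le C\beta$. ∎

Call a block *exposed* if it lies in the hull of no cluster of $K$. Exposed blocks of $\Gamma$ are full. A block joined to an exposed block by a path of full blocks is itself exposed.

**Lemma 5 (Bypassing the gaps).** *Suppose $|K|<b$.*

*(a) Any two exposed blocks of $\Gamma$ are joined by a path of full clear blocks. If the points of Lemma 3 exist, any samples $p,q$ in these two blocks satisfy $D(p,q)\le L+Cb$.*

*(b) $\Gamma$ has an exposed block within lattice distance $m_*$ of $v_0$, and one within lattice distance $m_*$ of $v_M$.*

*Proof.* For (a), walk along $\Gamma$ from the earlier block towards the later one. Suppose we are at an exposed block $v_j$. If $v_{j+1}$ is full, step to it.

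Otherwise $v_{j+1}$ lies in a cluster $B\subset K$. Let $v_{j'}$ be the block following the last visit to $B$ before the destination. It is joined to the exposed destination by a path avoiding $B$. So both $v_j$ and $v_{j'}$ lie in the outer layer of $B$. This layer is connected, full and clear, and it has at most $3^d|B|$ blocks. Pass through it to $v_{j'}$, which is then exposed. Each cluster is bypassed at most once.

For the distance bound, use the edge $y_jy_{j+1}$ at each ordinary step. By (4), a bypass costs $D(y_j,y_{j'})\le C|B|$. Attaching $p$ and $q$ costs at most $C$. The total is at most $L+Cb$.

For (b), we may assume $v_0$ is not exposed. Among the clusters of $K$ whose hulls contain $v_0$, choose $B$ with the largest hull. Since $v_M$ lies outside this hull, $\Gamma$ contains a block $v$ of the outer layer of $B$. This block is within lattice distance $|B|\le m_*$ of $v_0$.

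Suppose $v$ lay in the hull of another cluster $B'\subset K$. The connected set $B\cup\{v\}$ avoids $B'$, so it would lie in a finite component of the complement of $B'$. The hull of $B'$ would then contain both $v$ and the hull of $B$, contrary to the choice of $B$. So $v$ is exposed. The argument for $v_M$ is the same. ∎

### C. Cost comparison

A root may be enclosed by a cluster. Its tree can then insert many points before it escapes, and the other tree may enter the enclosure first. The enclosed volume can be far larger than the cluster, and a bound in terms of that volume would lose the sharp rate. The next two lemmas depend only on the size of the enclosing set.

Call a finite connected set $A$ of blocks *sealed* if $A^+$ is clear and every layer of $A$ is full. Order the nodes of each tree by their time of addition, breaking ties arbitrarily.

**Lemma 6 (Costs near a sealed set).** *Let $A$ be sealed, and let $y$ be the first node of a tree $T$ in $A^+$. Every node of $T$ in $A^+$ has cost at most $J_T(y)+C|A|$.*

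*Proof.* Partition $A^+$ into *pieces*, namely the cells of $A$ and the layers of $A$. We first compare each node with the first node $w$ of its piece. In a cell, Lemma 1(c) bounds every cost by $J_T(w)+1$.

In a layer $R$, choose a sample $p$ in the cell of $w$. By Lemma 1(b), $p$ is a node whose phase is no later than that of $w$. Since $w$ is first in $R$, the two phases coincide, and Lemma 1(c) gives $J_T(p)\le J_T(w)+1$. By (4) and Lemma 1(d), all samples in $R$ belong to this phase and cost at most $J_T(w)+C|R|$. Any other node in $R$ belongs to this phase or a later one, and shares a cell with a sample. Lemma 1(c) extends the bound to it.

Next, let $w\ne y$ be the first node of a piece. We claim that its parent lies in $A^+$. If not, then $w$ lies in the layer $R$ of some component $U$, and its parent lies in $U\setminus R$. The nodes preceding $w$ form a subtree that contains this parent and avoids $R$. An edge can leave $U\setminus R$ only by ending in $R$, so the whole subtree lies in $U\setminus R$. Then $w$ is the first node in $A^+$, a contradiction.

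Thus each piece after the first is entered, by an edge shorter than $1$, from a piece entered earlier. Summing the increments over the pieces in order of entry gives the bound $J_T(y)+C|A^+|$. Finally, $|A^+|\le3^d|A|$. ∎

**Lemma 7 (Deterministic cost bound).** *Let $A_I\ni x_{\rm init}$ and $A_G\ni x_{\rm goal}$ be sealed sets such that $A_I^+$ and $A_G^+$ have disjoint bounding boxes. Suppose their outer layers $R_I,R_G$ contain samples $p_0,q_0$ with $\Lambda=D(p_0,q_0)<\infty$. If BFMT\* stops, then, whatever points Insert has drawn,*

$$
J_n\le\Lambda+C\big(|A_I|+|A_G|\big).
$$

*Proof.* Put $a=|A_I|+|A_G|$. We first show that nodes in $A_I^+$ of the respective trees satisfy

$$
J_I\le Ca,\qquad J_G\le\Lambda+Ca. \tag{8}
$$

The first bound is Lemma 6, which likewise gives $J_G\le Ca$ on $A_G^+$. For the second, let $y$ be the first backward node in $A_I^+$, if there is one. It lies in $R_I$. As in the proof of Lemma 6, $p_0$ is a backward node of the same phase as $y$, and it is added no earlier. Lemma 1(a) and (d) give

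$$
J_G(y)<J_G(p_0)+1\le J_G(q_0)+\Lambda+1\le\Lambda+Ca.
$$

Lemma 6 now yields (8). The symmetric bounds hold on $A_G^+$.

We also need the following observation. Let $R$ be the layer in a component $U$ of the complement of a sealed set $A$. Suppose that $x_{\rm meet}\in U\setminus R$ and that the root of $T$ lies outside $U$. Then *some sample in $R$ enters $T$ by an earlier operation than $x_{\rm meet}$*.

To see this, let $w$ be the first node in $U$ on the branch to $x_{\rm meet}$. Its parent lies in $A$, so $w\in R$. As $x_{\rm meet}$ is at distance at least $2$ from $A$, we have $\|w-x_{\rm meet}\|>1$. If $w$ is a sample, it is the required one. Otherwise $w$ is an inserted seed. Its expansion adds only children of $w$, so it precedes the addition of $x_{\rm meet}$. By Lemma 1(b), the samples in the cell of $w$ are in $T$ after this expansion.

Up to exchanging the two ends, there are three cases.

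*Case 1: $x_{\rm meet}\in A_I^+$.* The claim follows from (8).

*Case 2: $x_{\rm meet}$ lies in the hull of $A_I$ but not in $A_I^+$.* Then $x_{\rm meet}\in U\setminus R$ for a finite component $U$ with layer $R$, and both roots lie outside $U$. The observation supplies samples $p,q\in R$ to which Lemma 2 applies. By (4), $D(p,q)\le Ca$. By (8), $J_I(p)+J_G(q)\le\Lambda+Ca$.

*Case 3: $x_{\rm meet}$ lies outside both hulls and outside $R_I\cup R_G$.* The observation supplies $p\in R_I$ for the forward tree and $q\in R_G$ for the backward tree. Here $J_I(p)+J_G(q)\le Ca$, and (4) gives $D(p,q)\le\Lambda+Ca$. Lemma 2 completes the proof. ∎

It remains to show that the algorithm stops. Consider chains of touching clear cells from the cell of $x_{\rm init}$ to the cell of $x_{\rm goal}$. Let $\Phi$ be the least number of cells without a sample in such a chain. The cells met by $\Pi$ show that $\Phi\le CL$, whether or not (3) holds.

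**Lemma 8 (Amount of resampling).** *Given $S$, the number of points drawn for either tree is stochastically dominated by a sum of $\Phi$ independent geometric variables of mean $\mu/\nu$. In particular, BFMT\* stops almost surely, and it never calls Insert if $\Phi=0$.*

*Proof.* Fix a minimizing chain without repeated cells. Whenever a tree is about to draw a point, all its nodes have been expanded. Follow the chain from the root of that tree to the last cell containing one of its nodes.

This is not the final cell of the chain. Otherwise, by Lemma 1(b), the tree would contain the other root and the algorithm would have stopped. By Lemma 1(b) again, the next cell contains no sample. The draw lands in that cell with probability $\nu/\mu$, and is then accepted. Each such success passes a different sample-free cell, so no draw follows the $\Phi$-th success.

Finitely many draws allow only finitely many expansions, so the algorithm stops almost surely. ∎

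**Theorem 1 (BFMT\* cost comparison).** *Let $\sigma$ be a feasible path with strong $\delta$-clearance, where $\delta\le\|x_{\rm init}-x_{\rm goal}\|$. If*

$$
C_0\,J(\sigma)\big(k^{-2/(d-1)}+r/\delta\big)\le t\le\delta,
$$

*then*

$$
\mathbb P\big(J_n>J(\sigma)+t\big)\le\exp\big(-c\,t\,nr^{d-1}/\mu\big)
\qquad\text{and}\qquad
\mathbb E\,W_n\le Cn\,e^{-ck}.
$$

*Proof.* Let $b$ satisfy (5). With probability at least $1-2e^{-ckb}$, we have $|K|<b$ and the points of Lemma 3 exist. Assume this event.

Let $A_I$ be the union of $H_I$ and the clusters meeting $H_I^+$, and define $A_G$ likewise. These sets are connected and have at most $2b$ blocks each. A non-full block adjacent to either set would belong to one of its clusters, so all their layers are full. Moreover, $A_I^+$ and $A_G^+$ lie within lattice distance $3b$ of $v_0$ and $v_M$, respectively. Hence both sets are sealed, and the bounding boxes are disjoint.

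The outer layer $R_I$ is connected and full, and its lattice diameter exceeds $b$. If it met the hull of a cluster in $K$, it would lie entirely inside that hull, whose diameter is less than $b$. So all blocks of $R_I$ are exposed, and the same holds for $R_G$. The path $\Gamma$ meets both layers. Lemmas 5(a), 7 and 8 now give, almost surely on our event,

$$
J_n\le L+C_1b,
$$

where $C_1=C_1(d)$ may be taken at least $20\sqrt d$.

Take $b=\lfloor t/C_1\rfloor$. If $C_0\ge2C_1$, then (5) holds and $b\ge t/(2C_1)$. Since $k$ is large, $\mathbb P(J_n>L+t)\le e^{-ckt}$. In the original units, the exponent is $ckt/r=ctnr^{d-1}/\mu$.

For the second claim, take $b=\lfloor\delta/(20\sqrt d)\rfloor$. If $|K|<b$, join each root to the exposed block of Lemma 5(b) by a straight chain of cells, and join these two blocks by Lemma 5(a). This shows $\Phi\le Cm_*$, including when $m_*=0$, because both root blocks are then full. Lemma 4 and $L\le\delta^2\le Cb^2$ give

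$$
\mathbb E\,\Phi\le Ce^{-ck}+CLe^{-ckb}\le Ce^{-ck}.
$$

By Lemma 8, $\mathbb E\,W_n\le2(\mu/\nu)\,\mathbb E\,\Phi$, and $\mu=n/k\le n$. ∎

### D. Lower bounds

The first lower bound places the start at the end of a winding corridor. Since the corridor has an exit, the tree never gets stuck and resampling is never triggered.

**Theorem 2 (Probability of a long detour).** *Let $\sigma$ and $\delta$ be as in Theorem 1, and assume (3). For $r\le t\le c\delta^2/r$,*

$$
\mathbb P(J_n>J^*+t)\ge\exp\big(-C\,t\,nr^{d-1}/\mu\big).
$$

*Proof.* Put $b=\lfloor\delta/(20\sqrt d)\rfloor$. Choose an odd integer $w$ with $5\le w\le C\sqrt t$ and

$$
(w-1)(w-2)-2\sqrt d\,(w+2)>t. \tag{9}
$$

As $t\le c\delta^2$, we have $w+2\le b$. Index the blocks so that $v_0=(1,1,0,\dots,0)$, and define

$$
B=\{0,\dots,w+1\}^2\times\{-1,0,1\}^{d-2},\qquad E=B^+.
$$

The set $E$ is clear and lies within distance $\delta/5$ of $x_{\rm init}$. Its volume $V$ therefore satisfies $V\le\mu/2$, and also $V\le Ct$.

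The *corridor* consists of the following blocks, all with their last $d-2$ coordinates zero:

- the rows $\{1,\dots,w\}\times\{h\}$ for $h=1,3,\dots,w$;
- one *door* for each $h=2,4,\dots,w+1$, placed at $(w,h)$ if $h\equiv2\pmod4$ and at $(1,h)$ otherwise.

Let $m$ be the number of cells in the corridor and in $E\setminus B$. Let $\mathcal E$ be the event that each of these cells receives exactly one of the $n$ random samples, and the rest of $E$ receives none. Since $k\nu\ge2$, we have $m\le V/\nu\le n/2$, and

$$
\mathbb P(\mathcal E)=\frac{n!}{(n-m)!}\Big(\frac\nu\mu\Big)^m\Big(1-\frac V\mu\Big)^{n-m}
\ge\Big(\frac{k\nu}2\Big)^me^{-2kV}\ge e^{-Ckt}.
$$

Given $\mathcal E$, the other $n-m\ge n/2$ random samples are independent and uniform on $\mathcal X_{\rm free}\setminus E$. If we declare all blocks of $E$ to be full, then (7) holds for the conditional law. Lemma 4 and the first assertion of Lemma 5(a) depend only on the labeling of blocks, so they still apply. Hence, with conditional probability at least $1/2$, we have $|K|<b$ and $m_*=0$, and a path of clear blocks labeled full joins $v_0$ to $v_M$.

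The last block of this path in $E$ belongs to $E\setminus B$. That layer is connected and really is full, and the corridor joins it to $v_0$. Thus $\Phi=0$, and Insert is never called.

All vertices of the returned path are then samples. To leave $B$, the path must follow the corridor and visit the $(w+1)/2$ doors in order. Consecutive doors are at least $2(w-2)$ apart. So the path has length at least $(w-1)(w-2)$ when it first reaches a vertex $x$ in the last door.

The segment from $x_{\rm init}$ to $x$ is collision-free and has length at most $2\sqrt d(w+2)$. The rest of the returned path therefore has length at least $J^*-2\sqrt d(w+2)$. By (9), $J_n>J^*+t$, and this happens with probability at least $\frac12e^{-Ckt}$. ∎

When $k$ is small, Insert may draw far more than $n$ points, and one might hope that these make the path nearly straight. They do not, because a branch must use them in the order in which they were drawn.

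**Theorem 3 (Suboptimality at bounded density).** *Let $\sigma$ and $\delta$ be as in Theorem 1, let $r\le c\delta$, and put $\bar k=k+J(\sigma)/\delta$. For any $k>0$,*

$$
\mathbb P\big(J_n\le J^*+c\,\delta\,\bar k^{-2/(d-1)}\big)\le C\,\bar k\,e^{-c\delta/r}.
$$

*Proof.* Give each tree its own infinite sequence of independent uniform points for use in Insert. Let $\Phi_0$ be a deterministic integer upper bound for $\Phi$ with $L\le\Phi_0\le CL$, and put $n'=\lceil2\Phi_0\mu/\nu\rceil$. By Lemma 8 and the Chernoff bound, each tree uses at most $n'$ points, except with probability at most $e^{-\Phi_0/4}\le e^{-\delta/4}$. Put $\tau=n'/\mu\le CL$ and $\rho=\delta/3$.

The point $x_{\rm meet}$ is at distance at least $\rho$ from one of the roots. We treat each root separately, placing it at the origin. Follow its branch to the first node of norm at least $\rho$, and discard everything up to and including the last earlier node of norm less than $1$. What remains is a sequence $u_1,\dots,u_m$ with

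$$
\|u_1\|<2,\qquad 1\le\|u_j\|<\rho+1,\qquad\|u_{j+1}-u_j\|<1,\qquad\|u_m\|\ge\rho .
$$

Its terms are distinct random samples or points among the first $n'$ draws of that tree, and the draws appear in increasing order. Call any such sequence *admissible*. Necessarily $m-1>\rho-2$. Define its excess by

$$
X=\sum_{j<m}\big(\|u_{j+1}-u_j\|+\|u_j\|-\|u_{j+1}\|\big).
$$

The branch to $u_m$ has length at least $\|u_m\|+X$. It could be replaced by the collision-free segment from the root to $u_m$, so $J_n\ge J^*+X$.

If $\|x\|\ge1>\|h\|$ and $\phi$ is the angle between $x$ and $h$, then

$$
\|h\|+\|x\|-\|x+h\|=\frac{2\|x\|\|h\|(1-\cos\phi)}{\|h\|+\|x\|+\|x+h\|}\ge\frac{\|h\|(1-\cos\phi)}2 .
$$

For $\theta>0$, integration in polar coordinates gives

$$
I:=\int_{\|h\|<1}e^{-\theta\|h\|(1-\cos\phi)/2}\,dh\le C\theta^{-(d-1)/2}.
$$

Consider the sum of $e^{-\theta X}$ over admissible sequences of length $m$. If $j$ terms are draws, there are $\binom mj$ choices for their positions, $\binom{n'}j$ choices for the draws themselves, and at most $n^{m-j}$ choices for the other terms. Integrating over $u_m,\dots,u_1$ in turn, we bound the expected sum by

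$$
2^d\zeta_dI^{m-1}\sum_{j=0}^m\binom mj\frac{\tau^j}{j!}k^{m-j}
\le2^d\zeta_dI^{m-1}e^{\rho}\,(k+\tau/\rho)^m .
$$

Here we used $\rho^j/j!\le e^\rho$.

Since $k+\tau/\rho\le C\bar k$, we can take $\theta=C\bar k^{2/(d-1)}$ so that $I\,(k+\tau/\rho)\le e^{-4}$. By Markov's inequality, an admissible sequence with $X\le\rho/\theta$ exists with probability at most

$$
C\bar k\,e^{2\rho}\sum_{m-1>\rho-2}e^{-4(m-1)}\le C\bar k\,e^{-2\rho}.
$$

Outside these exceptional events for the two roots, $J_n>J^*+\rho/\theta$. ∎

### E. Asymptotic optimality (AO)

We can now prove the main result.

**Theorem 4 (BFMT\* asymptotic optimality and sharp rate).** *Consider a robustly feasible problem with $d\ge2$ and $x_{\rm init}\ne x_{\rm goal}$. Run BFMT\* to completion, as in Section III, with radii $r_n\to0$.*

*(i) If $nr_n^d\to\infty$, then for every $\varepsilon>0$ there are constants $\gamma_1,\gamma_2>0$, depending only on the problem and on $\varepsilon$, such that for all large $n$,*

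$$
\exp\big(-\gamma_1nr_n^{d-1}\big)\le\mathbb P\big(J_n>(1+\varepsilon)J^*\big)\le\exp\big(-\gamma_2nr_n^{d-1}\big).
$$

*Moreover, $J_n\to J^*$ in mean, and almost surely under any coupling of the runs. The number of extra points satisfies $\mathbb E\,W_n=o(n)$.*

*(ii) If $nr_n^d\not\to\infty$, there is an $\varepsilon>0$ with $\limsup_n\mathbb P\big(J_n>(1+\varepsilon)J^*\big)=1$.*

*Proof.* For (i), choose a feasible $\sigma$ with $J(\sigma)\le(1+\varepsilon/2)J^*$ and strong $\delta$-clearance. Decrease $\delta$ so that

$$
\delta\le\min\{\varepsilon J^*/2,\ \|x_{\rm init}-x_{\rm goal}\|\}.
$$

Since $\Delta\to0$, condition (3) holds for large $n$. Theorem 1 with $t=\delta$ gives the upper bound and $\mathbb E\,W_n=o(n)$. Theorem 2 with $t=\varepsilon J^*$ gives the lower bound.

For large $n$ we have $nr_n^{d-1}=n^{1/d}(nr_n^d)^{1-1/d}\ge n^{1/d}$, so the upper bounds are summable. As $J_n\ge J^*$, the Borel–Cantelli lemma gives almost sure convergence.

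Counting edges gives $J_n\le r_n(2n+2+W_n)$. By Lemma 8, and because $1/r_n\le n^{1/d}$ eventually, $\mathbb E\,J_n^2$ grows at most polynomially in $n$. The Cauchy–Schwarz inequality then yields

$$
\mathbb E\,J_n\le(1+\varepsilon)J^*+\big(\mathbb E\,J_n^2\big)^{1/2}e^{-\gamma_2n^{1/d}/2}=(1+\varepsilon)J^*+o(1).
$$

Since $\varepsilon$ is arbitrary and $J_n\ge J^*$, convergence in mean follows.

For (ii), fix any feasible path of positive clearance and apply Theorem 3 along a subsequence on which $k_n$ is bounded. ∎

**Remark 1 (Convergence rate).** For the radius in (1), with any $\eta\ge0$, Theorem 4 replaces the bound $O(n^{-\eta/d}\log^{-1/d}n)$ by $\exp(-\Theta(n^{1/d}\log^{1-1/d}n))$. The algorithm and the assumptions on the problem are unchanged, apart from excluding the trivial case $x_{\rm init}=x_{\rm goal}$.

**Remark 2 (Running to completion).** The number of extra points is small in expectation, but it has no deterministic bound. This is unavoidable. If the total number of uniform draws were capped at $O(n)$, the start would remain isolated with probability $e^{-O(k_n)}$, as in (2).

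### F. Resampling and expansion generalizations

Lemmas 1, 2, 6 and 7 use neither the distribution of the inserted points nor the order in which the trees take turns. The event in the proof of Theorem 1 depends only on $S$. Hence, under the hypotheses of that theorem, its tail bound applies to the probability of *stopping with cost above $J(\sigma)+t$* for any rule that proposes new points in Insert, and for any order of turns. This covers the biased resampling and the balanced-tree expansion suggested in [3].

It also covers the variant that reports failure instead of calling Insert. That variant fails with probability at least (2), but it returns a poor path with probability at most the bound in Theorem 1.

## V. Conclusion

For uniform sampling, arc-length cost and a vanishing radius, BFMT\* run to completion is asymptotically optimal on robustly feasible problems with distinct endpoints exactly when $nr_n^d\to\infty$. Its resampling step raises the exponent of the error probability to order $nr_n^{d-1}$, from at most order $nr_n^d$, while adding $o(n)$ points in expectation. We have not determined the leading constant in this exponent. The extension to other costs and to differential constraints also remains open.
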